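# A CUBIC VARIANCE LAW FOR STOCHASTIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training with stochastic depth requires the gradient averaged over a random mask on $L$ residual blocks. With $M$ independent masks, the variance decays like $1/M$. We determine how much faster any sampler can make it decay. Consider smooth residual networks of any width, with branch scaling $1/L$ and non-degenerate survival probabilities. For a budget $M=L^\beta$ with $\beta$ not an integer, the optimal mean squared error is $M^{-1}L^{-2\lceil\beta\rceil+o(1)}$. Variance $M^{-3+o(1)}$ is attainable at every polynomial budget, and the exponent $3$ cannot be improved. The upper bound comes from an explicit unbiased design that uses binary masks and signed weights. It needs no spectral information and applies to every survival schedule. It suppresses all Fourier modes of order below $2k$ with about $L^{k-1}$ masks, and keeps the factor $1/M$ on the remaining modes. The lower bound holds for all algorithms, including adaptive, biased and nonlinear ones that query real-valued masks.

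## 1 INTRODUCTION

Stochastic depth (Huang et al., 2016) keeps block $\ell$ of a residual network with probability $p_\ell$. If $g(Z)$ is the gradient under the mask $Z\in\{0,1\}^L$, each training step must estimate $\mu=\mathbb E\,g(Z)$ from a limited number of masked passes.

Anonymous (2027) studied this problem through the Fourier expansion of $g$ and proposed two samplers. Coordinate balancing removes the first-order modes, provided that $Mp_\ell$ is an integer for every $\ell$. Affine stratification removes a prescribed set of modes, but its cost is exponential in their rank, and for $p_\ell\ne1/2$ it only attenuates them. That work leaves open which modes to target without knowing the spectrum. It also gives no limit on what other samplers could achieve. This leads to the question:

> *What is the smallest gradient variance that $M$ masks can achieve in a residual network of depth $L$?*

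A natural guess comes from counting. With $M\approx L^{k}$ masks one can fit the modes of order at most $k$ and use them as control variates. For networks with scaling $1/L$, this gives variance about $M^{-2}$. When $p_\ell=1/2$, binary BCH codes cancel twice as many orders at the same budget. That construction is special to fair bits: for general $p_\ell$, exact cancellation through order $t$ can require $\Omega(L^t)$ masks (Karloff & Mansour, 1997).

We show that the doubling is nevertheless available for all survival probabilities. Our design has three ingredients.

- *Noise-shaped balancing* makes the first-order error exponentially small in the number of masks, with no divisibility condition.
- *A tree expansion* of the remaining error gains two Fourier orders for each factor $L$ in cost.
- *A sampler for the remainder* of this expansion makes the estimator exactly unbiased and supplies the factor $1/M$.

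The contributions are the following.

- **Elimination at half the exponent.** For every function $g$, a budget of $\tilde O(L^{k-1})$ masks suppresses all modes of order below $2k$, with a covariance bound on all other modes (Theorem 4.3).
- **The optimal variance.** For $L^{k-1}\ll M\ll L^k$, the minimax error over smooth residual networks is $1/(ML^{2k})$. This holds up to constants for a fixed common denominator of the $p_\ell$, up to logarithms for $p_\ell$ bounded away from $0$ and $1$, and up to $L^{o(1)}$ for general non-degenerate schedules (Theorems 5.1 and 5.2).
- **The reach of earlier samplers.** Coordinate balancing is optimal up to a constant when $M\ll L$. At larger budgets, equiprobable stratification cannot improve on the exponent $2$ (Section 6).

All proofs are in Appendix A.

## 2 RELATED WORK

**Stochastic depth.** Hayou & Ayed (2021) analyze its regularizing effect. Maass & Chizat (2026) work with the scaling $1/L$ used here and show that the noise propagated by the masks vanishes at large depth. The Fourier formulation of mask sampling is due to Anonymous (2027), whose coordinate-balanced design is a Bernoulli form of Latin hypercube sampling (McKay et al., 1979). We know of no earlier minimax result for this problem.

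**Orthogonal arrays.** For probability weights, cancelling all modes through order $t$ means $t$-wise independence. This needs $\Omega(L^{\lfloor t/2\rfloor})$ points (Rao, 1947), and that order is attained for fair bits (Alon et al., 1986). Over $\mathbb F_q$, BCH codes give the exponent $\lceil(t-1)(1-1/q)\rceil$, with some improvements for large $q$ (Yekhanin & Dumer, 2004). Harvey & Sahami (2024) treat all alphabets, within a polynomial of Rao's bound. For arbitrary marginals the exponent is $t$ (Koller & Megiddo, 1994; Karloff & Mansour, 1997).

**Cubature.** Codes are used for cubature by Kuperberg (2006) and Koepernik et al. (2026). Signed formulas with $O(L^{\lfloor t/2\rfloor})$ nodes are known for symmetric continuous measures (Hinrichs & Novak, 2007; Dillon, 2025). Decompositions of that size also exist for elementary symmetric polynomials (Lee, 2016) and complete hypergraphs (Alon, 1986). Alon's device of fixing every second index suggested our expansion. These results concern exactness, whereas we also need small variance on the modes that remain. The randomized least-squares rules of Migliorati & Nobile (2022) have small variance, but use at least one sample per cancelled mode. Products of differences, which we use throughout, come from sparse grids and multi-index Monte Carlo (Smolyak, 1963; Haji-Ali et al., 2016).

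## 3 FORMULATION

### 3.1 Smooth Residual Networks

The mask has independent coordinates $Z_\ell\sim\mathrm{Bernoulli}(p_\ell)$. The network, loss and gradient are

$$h_\ell=h_{\ell-1}+\frac{Z_\ell}{L}\,\Phi_\ell(h_{\ell-1};\theta_\ell),\qquad f_\theta(Z)=\mathcal L(h_L;\theta_0),\qquad g(Z)=\nabla_\theta f_\theta(Z).$$

Here $h_0$ is the input, $\theta_0$ parametrizes the output head, and all maps are smooth.

Fix a sequence $B=(B_r)_{r\ge0}$ with $B_r\ge1$. The class $\mathcal N_L$ consists of all such networks, each with a value of $\theta$, that satisfy the following condition. On the ball $\|h-h_0\|\le B_0$, the $r$-th derivatives in $h$ of $\Phi_\ell$, $\partial_\theta\Phi_\ell$, $\mathcal L$ and $\partial_\theta\mathcal L$ have operator norm at most $B_r$, for every $r\ge0$.

The width and the number of parameters are unrestricted, and different blocks need not be related. Our upper bounds extend by convexity to the average gradient of a batch.

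### 3.2 Boolean Fourier Decomposition

For $p\in(0,1)^L$, the functions $\chi_S(z)=\prod_{\ell\in S}(z_\ell-p_\ell)/\sqrt{p_\ell(1-p_\ell)}$ form an orthonormal basis (O'Donnell, 2014). Write $g=\mu+\sum_{S\ne\varnothing}b_S\chi_S$. Variance means the trace of the covariance.

For a set of layers $I$, let $P_I$ be the law of $(Z_\ell)_{\ell\in I}$, and put $P=P_{[L]}$. For a signed measure $\nu$ on $\{0,1\}^I$, write $\nu(g)=\int g\,d\nu$ and $\nu[S]=\nu(\chi_S)$. Juxtaposition denotes the tensor product of measures on disjoint sets $I,I'$, so that

$$(\nu\nu')[S]=\nu[S\cap I]\;\nu'[S\cap I'].$$

### 3.3 Designs and Minimax Error

**Definition 3.1 (Design).** *A design with budget $M$ is a random signed measure $\nu$ on $\{0,1\}^L$ with at most $M$ atoms and $\mathbb E\nu=P$. It is chosen without reference to $g$. Its estimator is $\hat g=\nu(g)$.*

Every design is unbiased. For lower bounds we allow much more. An *algorithm* chooses $M$ masks in $\mathbb R^L$, adaptively and at random, observes the loss and gradient at each, and returns any estimate $\hat g$. The minimax error is

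$$V^*(M,L,p)=\inf_{\text{algorithms}}\ \sup_{\mathcal N_L}\ \mathbb E\|\hat g-\mu\|^2 .$$

## 4 SPECTRAL ELIMINATION AT HALF THE EXPONENT

### 4.1 First-Order Elimination without Divisibility

A *$(K,\tau)$-table* consists of fixed probability weights $w_1,\dots,w_K$ and a random matrix $Y\in\{0,1\}^{K\times L}$ with three properties:

1. The columns are independent.
2. Every entry of column $\ell$ is $\mathrm{Bernoulli}(p_\ell)$.
3. The measure $Q=\sum_iw_i\delta_{Y_i}$ on the rows satisfies $\mathbb E\,Q[\{\ell\}]^2\le\tau^2$ for all $\ell$.

If all $p_\ell$ are multiples of $1/q$, coordinate balancing gives a $(q,0)$-table: place $qp_\ell$ ones at random in column $\ell$ and use equal weights. For other probabilities we randomize the noise-shaping recursion used in quantization (Chou & Güntürk, 2016).

**Construction.** Let $p\in[p_0,1-p_0]^L$ and $q=\lceil2/p_0\rceil$. Take $n$ groups of $q$ rows, and give each row of group $j$ the weight $2^{n-j}/(q(2^n-1))$. Fill each column $\ell$ independently, starting from $e_0=0$. For $j=1,\dots,n$:

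1. Round $y_j=qp_\ell-2e_{j-1}$ at random to an adjacent integer $m_j$ with conditional mean $y_j$.
2. Put $m_j$ ones in uniformly random rows of group $j$, and set $e_j=m_j-y_j$.

**Lemma 4.1 (Noise-shaped balancing).** *This is a $(qn,2^{-n})$-table.*

### 4.2 Higher-Order Elimination

**The tree.** Add dummy layers with survival probability $p_1$, on which $g$ does not depend, until the number of layers is a power of two. This at most doubles $L$. Place the layers in uniformly random order at the leaves of a complete binary tree, and identify each node with its set of leaves. The sum $\sum_{J\preceq I}$ runs over the internal nodes $J$ of the subtree rooted at $I$. The children of $J$ are $J_0$ and $J_1$.

Draw one table $Q$, called the base table. Let $Q_A$ be its marginal on $A$, with $Q_\varnothing=1$, and define

$$D_I=P_I-Q_I,\qquad \Delta(A,A')=Q_AQ_{A'}-Q_{A\cup A'} .$$

When $\tau=0$, both vanish on modes of order below two. The error $D_I$ can have exponentially many atoms, whereas $\Delta(A,A')$ has at most $K^2$.

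**Explicit corrections.** Define

$$X_I^1=\sum_{\ell\in I}D_{\{\ell\}}Q_{I\setminus\{\ell\}}+\sum_{J\preceq I}\Delta(J_0,J_1)\,Q_{I\setminus J},$$

and, for $j\ge2$,

$$X_I^j=\sum_{J\preceq I}\Big(\sum_{a=1}^{j-1}X_{J_0}^aX_{J_1}^{j-a}Q_{I\setminus J}+X_{J_0}^{j-1}\Delta(J_1,I\setminus J)+X_{J_1}^{j-1}\Delta(J_0,I\setminus J)\Big).\tag{1}$$

The remainder after $j-1$ corrections is $T_I^j=D_I-\sum_{a<j}X_I^a$. It satisfies a closed recursion. For any family of measures $F=(F_J^a)$, put

$$\begin{aligned}\Xi^j_{I,J}(F)={}&\Big(\sum_{a=1}^{j-1}F^a_{J_0}F^{j-a}_{J_1}-\sum_{a=2}^{j-1}F^a_{J_0}F^{j+1-a}_{J_1}\Big)Q_{I\setminus J}\\&+F^{j-1}_{J_0}\Delta(J_1,I\setminus J)+F^{j-1}_{J_1}\Delta(J_0,I\setminus J).\end{aligned}\tag{2}$$

**Lemma 4.2 (Tree expansion).** *For $j\ge2$, we have $T_I^j=\sum_{J\preceq I}\Xi^j_{I,J}(T)$. For $j\ge1$, the measure $X_I^j$ has at most $C_jK^{4j-1}|I|^j$ atoms.*

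**Sampling the remainder.** Let $\hat T^1_I=Q'_I-Q_I$, where $Q'$ is a fresh table. For $j\ge2$, set $\hat T_I^j=0$ if $|I|=1$. Otherwise draw one node $J\preceq I$ with probability $\pi_{I,J}\propto|J|^{3/2}$ and set

$$\hat T_I^j=\pi_{I,J}^{-1}\,\Xi^j_{I,J}(\hat T).\tag{3}$$

All recursive calls share the base table and otherwise use independent randomness. The exponent $3/2$ works because, when $\tau=0$, the term indexed by $J$ only sees modes with at least three layers in $J$. After the random ordering, this is rare for small $J$.

**The design.** For $k\ge1$, take $N$ copies of $\hat T^k_{[L]}$, independent given the ordering and the base table, and return

$$\nu=Q+\sum_{j=1}^{k-1}X^j_{[L]}+\frac1N\sum_{i=1}^N\hat T^{k,(i)}_{[L]}.\tag{4}$$

**Theorem 4.3 (Elimination below order $2k$).** *Let $k\ge1$, $L\ge2$, $p\in[p_0,1-p_0]^L$ and $0<\varepsilon\le1$. Put*

$$K=\lceil2/p_0\rceil\,\big\lceil\log_2(L^{3k}\varepsilon^{-1/2})\big\rceil,\qquad\Lambda=C_kK^{4k},$$

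*where $C_k$ depends only on $k$. For every $M\ge\Lambda L^{k-1}$, there is a choice of $N$ for which (4) is a design with budget $M$ and, for every vector-valued $g$,*

$$\mathrm{Cov}(\hat g)\preceq\frac{\Lambda}{M}\Big(\sum_{|S|\ge2k}|S|^{6k}\,b_Sb_S^\top+\varepsilon\sum_{S\ne\varnothing}b_Sb_S^\top\Big).$$

*If all $p_\ell$ are multiples of $1/q$, the same holds with $K=q$ and $\varepsilon=0$.*

**Why a tolerance is needed.** Suppose the $p_\ell$ are algebraically independent over $\mathbb Q$. On any set of fewer than $\sum_{j\le t}\binom Lj$ masks, some nonzero rational multilinear polynomial of degree at most $t$ vanishes. Its mean is its value at $p$, which is nonzero. Exact cancellation below order $2k$ therefore needs $\Omega(L^{2k-1})$ masks, even with signed weights. Theorem 4.3 lowers this to $L^{k-1}\,\mathrm{polylog}(L/\varepsilon)$.

**Comparison with codes.** For $p_\ell=1/3$ and $k=2$, the theorem cancels orders one to three exactly with $O(L)$ masks. A linear array of strength three over $\mathbb F_3$ with $3^m$ rows gives a cap of $L$ points in $\mathbb F_3^m$. Caps have size $O(2.756^m)$ (Ellenberg & Gijswijt, 2017), so such an array needs $\Omega(L^{1.08})$ rows.

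## 5 OPTIMAL VARIANCE FOR RESIDUAL NETWORKS

### 5.1 Matching Bounds

**Theorem 5.1 (Minimax variance).** *Fix $k\ge1$ and $p_0\in(0,1/2]$. There are $c,C>0$, depending only on $k$, $p_0$ and $B$, such that the following hold for all $L\ge C$ and $p\in[p_0,1-p_0]^L$, with $\Lambda=C(\log L)^{4k}$.*

1. *If $M\ge\Lambda L^{k-1}$, the design (4) satisfies*
$$\sup_{\mathcal N_L}\mathrm{Var}(\hat g)\le\frac{\Lambda}{ML^{2k}}.$$
2. *If $1\le M\le cL^k$, then*
$$V^*(M,L,p)\ge\frac{c}{ML^{2k}}.$$

*If all $p_\ell$ are multiples of $1/q$, then $\Lambda$ can be replaced by a constant depending only on $k$, $q$ and $B$.*

The optimal error is thus a staircase. It falls like $1/M$ between consecutive powers of $L$, and drops by a further factor $L^2$ near each power. At $M=\lfloor cL^k\rfloor$ the lower bound has order $M^{-3}$.

The linear schedule $p_\ell=1-\ell/(2L)$ of Huang et al. (2016) has probabilities close to one. The next result covers it, and all other schedules.

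**Theorem 5.2 (Cubic law).** *Fix $\beta,\delta>0$, and let $M=\lfloor L^\beta\rfloor$. For all sufficiently large $L$ and every $p\in[0,1]^L$, there is an explicit design with budget $M$ and*

$$\sup_{\mathcal N_L}\mathrm{Var}(\hat g)\le L^{-\beta-2\lceil\beta\rceil+\delta}\le M^{-3}L^{\delta}.$$

*Conversely, suppose that $\beta$ is not an integer and that a fixed positive fraction of the $p_\ell$ lie in a fixed interval $[p_0,1-p_0]$ with $p_0>0$. Then $V^*(M,L,p)=\Omega(L^{-\beta-2\lceil\beta\rceil})$.*

### 5.2 Consequence for Training

Let $\mathcal E(\theta)\ge0$ be the excess expected loss over a reference point $\theta^\star$. Suppose that, along the iterates, $\langle\mu(\theta),\theta-\theta^\star\rangle\ge c_1\mathcal E(\theta)$ and $\|\mu(\theta)\|^2\le c_2\mathcal E(\theta)$. Consider $t$ unbiased gradient steps of size $\alpha\le c_1/c_2$ and variance at most $V$. Theorem 5.4 of Anonymous (2027) bounds their average expected excess loss by

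$$\frac{\|\theta_{\rm init}-\theta^\star\|^2}{\alpha c_1t}+\frac{\alpha V}{c_1}.$$

The noiseless rate $O(1/t)$ is therefore retained when $V=O(1/t)$. Assume that the batch is fixed, the iterates stay in $\mathcal N_L$, and $t$ is a fixed power of $L$. By Theorem 5.2, $t^{1/3+o(1)}$ masks per step achieve this variance. Independent sampling needs order $t/L$ masks in the worst case.

## 6 COMPARISON WITH EARLIER SAMPLERS

Both samplers of Anonymous (2027) use equal weights. Their stratification is also *covariance dominant*: its covariance is at most that of independent sampling for every $g$. These properties limit the rate.

**Proposition 6.1 (Quadratic barriers).** *Consider designs that average $M$ masks with equal weights. There is $c>0$, depending only on $k$, $p_0$ and $B$, such that:*

1. *For every $M$, there is a common survival probability in $[1/4,3/4]$ at which every such design has $\sup_{\mathcal N_L}\mathrm{Var}(\hat g)\ge c/(LM^2)$.*
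2. *If $p\in[p_0,1-p_0]^L$, $M\le\frac12\binom Lk$, and the design is covariance dominant, then $\sup_{\mathcal N_L}\mathrm{Var}(\hat g)\ge c/(ML^k)$.*

Table 1: Worst-case variance over $\mathcal N_L$, up to logarithms, for $p\in[p_0,1-p_0]^L$ and $M=L^\beta$ with $k-1<\beta<k$.

| Method | Variance |
|---|---|
| Independent masks | $M^{-1}L^{-1}$ |
| Coordinate balancing (when $Mp_\ell\in\mathbb Z$) | $M^{-1}L^{-2}$ |
| Exact control variates for all orders below $k$ | $M^{-1}L^{-k}$ |
| Any equiprobable stratification | at least $M^{-1}L^{-k}$ |
| Design (4), which is optimal | $M^{-1}L^{-2k}$ |

The first three rows follow from the variance formulas of these methods, Lemma A.2, and the networks of Appendix A.7. Taking $k=1$ in Theorem 5.1 shows that coordinate balancing, where it is defined, is optimal up to a constant for $M\le cL$.

## 7 CONCLUSION

For smooth residual networks with scaling $1/L$, the best possible mask variance follows a cubic law. A nonadaptive design with binary masks attains it for every survival schedule.

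The result is asymptotic. We have not optimized the constants or run experiments. The design uses negative weights and can amplify modes of high order. Theorem 4.3 applies to ReLU networks, but the rates of Section 5 require smoothness, and they concern mask noise only. It remains open whether positive weights can attain the cubic law for general survival probabilities.

## A PROOFS

Constants may change from line to line.

### A.1 Proof of Lemma 4.1

*Proof.* We have $|e_j|<1$ and $2\le qp_\ell\le q-2$. Hence $y_j\in[0,q]$, and the construction is well defined. The rounding gives $\mathbb Ee_j=0$, so $\mathbb Em_j=qp_\ell$. By symmetry within a group, every entry is $\mathrm{Bernoulli}(p_\ell)$.

Since $m_j-qp_\ell=e_j-2e_{j-1}$, the weighted error telescopes:

$$\sum_iw_iY_{i\ell}-p_\ell=\frac{\sum_{j=1}^n2^{n-j}(e_j-2e_{j-1})}{q(2^n-1)}=\frac{e_n}{q(2^n-1)}.$$

Finally, $q\sqrt{p_\ell(1-p_\ell)}\ge2$, so $|Q[\{\ell\}]|\le1/(2(2^n-1))\le2^{-n}$. □

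### A.2 Proof of Lemma 4.2

*Proof.* **The basic identity.** Expanding $P_J=(Q_{J_0}+D_{J_0})(Q_{J_1}+D_{J_1})$ gives

$$D_J=\Delta(J_0,J_1)+D_{J_0}D_{J_1}+D_{J_0}Q_{J_1}+Q_{J_0}D_{J_1}.$$

Fix $I$ and put $H_J=D_JQ_{I\setminus J}$. Since $I\setminus J_0=J_1\cup(I\setminus J)$, and likewise for $J_1$,

$$\begin{aligned}H_J-H_{J_0}-H_{J_1}={}&\big(\Delta(J_0,J_1)+D_{J_0}D_{J_1}\big)Q_{I\setminus J}\\&+D_{J_0}\Delta(J_1,I\setminus J)+D_{J_1}\Delta(J_0,I\setminus J).\end{aligned}$$

Summed over $J\preceq I$, the left side telescopes to $D_I-\sum_{\ell\in I}H_{\{\ell\}}$. Therefore

$$D_I-X_I^1=\sum_{J\preceq I}\Big(D_{J_0}D_{J_1}Q_{I\setminus J}+D_{J_0}\Delta(J_1,I\setminus J)+D_{J_1}\Delta(J_0,I\setminus J)\Big).\tag{5}$$

**The remainder.** Subtract $X_I^2+\dots+X_I^{j-1}$ from (5), using (1). In the two terms containing $\Delta$, the factor $D$ becomes $T^{j-1}$. The factor multiplying $Q_{I\setminus J}$ becomes

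$$D_{J_0}D_{J_1}-\sum_{a=1}^{j-2}X^a_{J_0}\big(D_{J_1}-T^{j-a}_{J_1}\big)=T^{j-1}_{J_0}T^1_{J_1}+\sum_{a=1}^{j-2}X^a_{J_0}T_{J_1}^{j-a}.$$

Substituting $X^a=T^a-T^{a+1}$ gives (2).

**The number of atoms.** Call a tensor product of table marginals and single-layer laws $P_{\{\ell\}}$ a *monomial*. Since $K\ge2$, a monomial with $m$ factors has at most $K^m$ atoms.

We claim that $X_I^j$ is a signed sum of at most $C_j|I|^j$ monomials, each with at most $4j-1$ factors. For $j=1$ there are at most $4|I|$ monomials with at most three factors. For $j\ge2$, induction in (1) bounds the number of factors by $(4a-1)+(4(j-a)-1)+1=4j-1$ in the first kind of term, and by $4j-3$ in the others. The number of monomials is at most

$$C\sum_{J\preceq I}|J|^j\le C|I|^j\sum_{i\ge0}2^{i(1-j)}\le2C|I|^j,$$

where $C$ depends only on $j$. □

### A.3 Proof of Theorem 4.3

Set $n_1=0$ and $n_j=2j-3$ for $j\ge2$. For every product $F^aF^b$ occurring in (2),

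$$1+n_a+n_b\le n_j,\qquad\text{and also}\qquad1+n_{j-1}\le n_j.\tag{6}$$

Write $\pi_{I,J}=(|J|/|I|)^{3/2}/\zeta_I$. The normalizing constant satisfies $\zeta_I\le\sum_{i\ge0}2^{-i/2}<4$. By induction, (3) and (6) give the following.

**(∗)** The measure $\hat T_I^j$ is a combination of at most $C_j$ monomials. Each is a product of at most $2n_j+1$ table marginals, and its coefficient has absolute value at most $(4|I|^{3/2})^{n_j}$. The coefficients and the sets of layers are determined by the ordering and the sampled nodes.

For any table, $Q[S]$ depends only on the columns in $S$. Every row has law $P$, so Jensen's inequality gives $\mathbb EQ[S]^2\le1$.

Let $Q^\circ$ be the signed measure with $Q^\circ[S]=0$ for $|S|=1$ and $Q^\circ[S]=Q[S]$ otherwise. Let $\hat T^{j,\circ}_I$ be obtained from $\hat T_I^j$ by making this replacement in every table. We first bound this idealized version.

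**Lemma A.1 (Second moments).** *Let $S$ be a fixed set of $s$ layers. If $s<2k$, then $\hat T^{k,\circ}_{[L]}[S]=0$. Otherwise $\mathbb E\,\hat T^{k,\circ}_{[L]}[S]^2\le C_ks^{3n_k}$.*

*Proof.* In this proof all tables are idealized.

**Vanishing.** The coefficient $\hat T_I^{1,\circ}[S]$ is zero for $|S|\le1$. Also $\Delta(A,A')[S]=0$ unless $S$ meets both $A$ and $A'$. By induction in (2), $\hat T_I^{j,\circ}[S]=0$ for $|S|<2j$.

It follows that $\Xi^j_{I,J}(\hat T^\circ)[S]=0$ unless $|S\cap J|\ge3$. Indeed, each summand needs two elements of $S$ in one child of $J$ and at least one in the other.

**A majorant.** Fix the ordering. There are $2j-1$ summands in (2). Within a summand, the factors depend on disjoint columns and separate recursive calls, so they are independent. The second moment of a $Q$ factor is at most $1$, and that of a $\Delta$ factor is at most $4$.

By Cauchy–Schwarz and induction, $\mathbb E\,\hat T^{j,\circ}_I[S]^2\le u_I^j(S)$, where $u_I^1=4$ and

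$$u_I^j(S)=2j\sum_{J\preceq I}\frac{\mathbf 1\{|S\cap J|\ge3\}}{\pi_{I,J}}\Big(\sum_{(a,b)}u^a_{J_0}(S_0)\,u^b_{J_1}(S_1)+4u_{J_0}^{j-1}(S_0)+4u_{J_1}^{j-1}(S_1)\Big).$$

Here $S_i=S\cap J_i$, and $(a,b)$ runs over the products in (2). The function $u_I^j$ depends only on the positions that $S$ occupies in the tree.

**Averaging.** Let $S$ be a uniform $s$-subset of $I$. We show by induction that $\mathbb Eu_I^j(S)\le C_js^{3n_j}$, with $0^0=1$. The case $j=1$ is clear.

Given their sizes, $S_0$ and $S_1$ are independent and uniform. By (6), the conditional mean of the expression in parentheses is at most $Cs^{3(n_j-1)}$. A union bound over triples gives $\Pr(|S\cap J|\ge3)\le s^3(|J|/|I|)^3$. Hence

$$\mathbb Eu_I^j(S)\le Cs^{3n_j}\sum_{J\preceq I}\frac{(|J|/|I|)^3}{\pi_{I,J}}=Cs^{3n_j}\zeta_I^2\le16\,Cs^{3n_j}.$$

The random ordering sends a fixed set of layers to a uniform set of leaves, which proves the lemma. □

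*Proof of Theorem 4.3.* Use the table of Lemma 4.1, for which $\tau^2\le\varepsilon L^{-6k}$. If all $p_\ell$ are multiples of $1/q$, use the $(q,0)$-table instead. Write $\hat T=\hat T^k_{[L]}$.

**Budget.** By Lemma 4.2 and (∗), there is $\Lambda_0=C'_kK^{4k}$ such that $Q+\sum_{j<k}X^j_{[L]}$ has at most $\Lambda_0L^{k-1}$ atoms and $\hat T$ has at most $\Lambda_0$ atoms. For $M\ge2\Lambda_0L^{k-1}$, take $N=\lfloor M/(2\Lambda_0)\rfloor\ge M/(4\Lambda_0)$. Then $\nu$ has at most $M$ atoms.

**Unbiasedness.** Condition on the ordering and the base table. The mean of $\hat T_I^1$ is $D_I$. By Lemma 4.2 and the independence of the recursive calls, the mean of $\hat T_I^j$ is $T_I^j$ for all $j$. The conditional mean of (4) is therefore $Q+D_{[L]}=P$.

Under the same conditioning, $\hat g-\mu$ is the average of $N$ independent centered copies of $\hat T(g)$. Consequently

$$\mathrm{Cov}(\hat g)\preceq\frac1N\,\mathbb E\big[\hat T(g)\hat T(g)^\top\big].\tag{7}$$

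**Orthogonality.** Now condition on the ordering and the sampled nodes. Then $\hat T=\sum_ic_i\delta_{W_i}$ with fixed $c_i$, where $W_{i\ell}$ is a prescribed entry in column $\ell$ of one of the tables. The families $(W_{i\ell})_i$ are independent across $\ell$.

If $\ell$ belongs to exactly one of $S$ and $S'$, the product $\chi_S(W_i)\chi_{S'}(W_{i'})$ has exactly one factor from layer $\ell$, and that factor has mean zero. Thus $\mathbb E\,\hat T[S]\hat T[S']=0$ for $S\ne S'$. Since $\hat T[\varnothing]=0$, the right side of (7) equals

$$\frac1N\sum_{S\ne\varnothing}\mathbb E\,\hat T[S]^2\;b_Sb_S^\top .$$

**Removing the idealization.** Keep the same conditioning. The coefficient of a monomial at $S$ is a product of independent table coefficients, each with second moment at most $1$. Idealization changes it only when one factor is evaluated at a singleton. In that case the idealized product is zero, and the original has second moment at most $\tau^2$. By (∗),

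$$\mathbb E\big(\hat T[S]-\hat T^\circ[S]\big)^2\le C_kL^{3n_k}\tau^2\le C_k\varepsilon .$$

Together with Lemma A.1 and $3n_k\le6k$, this gives

$$\mathbb E\,\hat T[S]^2\le C_k\big(|S|^{6k}\,\mathbf 1\{|S|\ge2k\}+\varepsilon\big).$$

Substituting this bound and $N\ge M/(4\Lambda_0)$ completes the proof. □

### A.4 Spectral Decay of Residual Networks

**Lemma A.2 (Mixed differences).** *For each $r\ge1$ there is $C_r$, depending only on $r$ and $B$, such that every network in $\mathcal N_L$ satisfies*

$$\|\partial_Ag(z)\|\le C_rL^{-r}\qquad(z\in[0,1]^L,\ |A|=r),$$

*where $\partial_A=\prod_{\ell\in A}\partial/\partial z_\ell$. Consequently, for every $p\in(0,1)^L$,*

$$\mathcal D_r:=\sum_S\binom{|S|}{r}\|b_S\|^2\le C_r^2L^{-r}.$$

*Proof.* Fix a unit parameter direction $u=(u_0,\dots,u_L)$, and let $\dot h_\ell$ be the derivative of $h_\ell$ in that direction. The pair $y_\ell=(h_\ell,\dot h_\ell)$ obeys

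$$y_\ell=y_{\ell-1}+\frac{z_\ell}{L}\Psi_\ell(y_{\ell-1}),\qquad\Psi_\ell(h,\dot h)=\big(\Phi_\ell(h),\ \partial_h\Phi_\ell(h)\dot h+\partial_\theta\Phi_\ell(h)u_\ell\big).$$

Moreover, $\langle u,g\rangle=\Psi_0(y_L)$ with $\Psi_0(h,\dot h)=\partial_h\mathcal L(h)\dot h+\partial_\theta\mathcal L(h)u_0$.

Induction on $\ell$ gives $\|h_\ell-h_0\|\le B_0\ell/L$ and $\|\dot h_\ell\|\le B_0e^{B_1}$. Along these trajectories, each derivative of each $\Psi_\ell$ is therefore bounded in terms of its order and $B$.

We prove $\|\partial_Ay_\ell\|\le CL^{-|A|}$ by induction on $r=|A|\ge1$. Since $y_{\ell-1}$ does not depend on $z_\ell$,

$$\partial_Ay_\ell=\partial_Ay_{\ell-1}+\frac{z_\ell}{L}\partial_A\big[\Psi_\ell(y_{\ell-1})\big]+\frac{\mathbf 1\{\ell\in A\}}{L}\partial_{A\setminus\{\ell\}}\big[\Psi_\ell(y_{\ell-1})\big].$$

The chain rule writes $\partial_A[\Psi(y)]$ as the sum of $\Psi^{(m)}(y)[\partial_{A_1}y,\dots,\partial_{A_m}y]$ over all partitions $\{A_1,\dots,A_m\}$ of $A$. By the induction hypothesis, the partitions with $m\ge2$ contribute $O(L^{-r})$, and $\partial_{A\setminus\{\ell\}}[\Psi(y)]=O(L^{1-r})$ for $\ell\in A$. Hence

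$$\|\partial_Ay_\ell\|\le(1+C/L)\|\partial_Ay_{\ell-1}\|+CL^{-r-1}+C\,\mathbf 1\{\ell\in A\}L^{-r}.$$

Iterating from $\partial_Ay_0=0$ proves the claim. Applying the chain rule to $\Psi_0(y_L)$ and taking the supremum over $u$ gives the first bound.

Let $\nabla_Ag$ be the mixed difference of $g$ between the values $1$ and $0$ in the coordinates of $A$. It is an integral of $\partial_Ag$ over a unit cube, so $\|\nabla_Ag\|\le C_rL^{-r}$. Parseval's identity gives

$$\sum_{S\supseteq A}\|b_S\|^2=\prod_{\ell\in A}p_\ell(1-p_\ell)\cdot\mathbb E\|\nabla_Ag\|^2\le C_r^2L^{-2r}.$$

Summing over the at most $L^r$ sets $A$ proves the second bound. □

### A.5 Proof of Theorem 5.1

*Proof of the upper bound.* For $s\ge2k$ we have $s^{6k}\le C_k\big(\binom s{2k}+\binom s{6k}\big)$. Apply Theorem 4.3 with $\varepsilon=L^{-2k}$, or with $\varepsilon=0$ when the denominator is fixed. With $K$ as in that theorem, Lemma A.2 gives

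$$\mathrm{Var}(\hat g)\le\frac{C_kK^{4k}}{M}\big(\mathcal D_{2k}+\mathcal D_{6k}+\varepsilon\mathcal D_1\big)\le\frac{C_{k,B}\,K^{4k}}{ML^{2k}}.\tag{8}$$

Here $K=O_k(p_0^{-1}\log L)$ in general, and $K=q$ when the denominator is fixed. □

*Proof of the lower bound.* For later use, we assume only that a fixed positive fraction of the layers have $p_\ell\in[p_0,1-p_0]$. Let $\mathcal A$ be the family of $k$-subsets of those layers. Then $n=|\mathcal A|\ge cL^k$ for large $L$.

**The networks.** Take width $L$ and input $h_0=-p/L$, and let $\Phi_\ell$ be constant and equal to the $\ell$-th basis vector. Then $h_L(z)=(z-p)/L$. Define

$$v(h)=\Big(\prod_{\ell\in A}h^{(\ell)}\Big)_{A\in\mathcal A},\qquad\phi(h)=\big(v(h)v(h)^\top,\ \|v(h)\|^2\big),$$

where $h^{(\ell)}$ is the $\ell$-th coordinate and matrices carry the Frobenius norm. For an orthogonal map $U$ of the feature space, set $\mathcal L(h;\theta_0)=\gamma\langle\theta_0,U\phi(h)\rangle$ and evaluate at $\theta_0=0$. The loss is zero for every mask, and

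$$g(z)=\gamma\,U\psi(z),\qquad\psi(z)=\phi(h_L(z)).$$

The map $v$ is a coordinate projection of $h^{\otimes k}$, and $\phi$ is a polynomial of degree $2k$. On the ball $\|h\|\le1+B_0$, all derivatives of $v$ and $\phi$ are thus bounded in terms of $k$ and $B_0$ only. For a sufficiently small $\gamma=\gamma(k,B)>0$, these networks belong to $\mathcal N_L$.

**No $M$ masks approximate the mean.** Put $\sigma=(p_0/2)^k$ and $\bar\psi=\mathbb E\psi(Z)$. The matrix $\Sigma=L^{2k}\,\mathbb E[v(h_L)v(h_L)^\top]$ is diagonal with entries in $[\sigma,1]$. For any real masks $z_1,\dots,z_M$ and real weights $w_i$,

$$\Big\|\sum_iw_i\psi(z_i)-\bar\psi\Big\|^2=L^{-4k}\Big(\|G-\Sigma\|_F^2+(\operatorname{tr}G-\operatorname{tr}\Sigma)^2\Big),$$

where $G=L^{2k}\sum_iw_i\,v(h_L(z_i))v(h_L(z_i))^\top$ is symmetric of rank at most $M$.

Assume $M\le\sigma^2n/16$. If $\operatorname{tr}G\le\frac12\operatorname{tr}\Sigma$, the trace term is at least $\sigma^2n^2/4$. Otherwise, the rank inequality behind the bound of Welch (1974) gives

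$$\|G\|_F\ge\frac{\operatorname{tr}G}{\sqrt M}\ge\frac{\sigma n}{2\sqrt M}\ge2\sqrt n\ge2\|\Sigma\|_F,$$

so $\|G-\Sigma\|_F\ge\sigma n/(4\sqrt M)$. In both cases, the span $W$ of $\psi(z_1),\dots,\psi(z_M)$ satisfies

$$\operatorname{dist}(\bar\psi,W)^2\ge\frac{\sigma^2n^2}{16ML^{4k}}\ge\frac{c}{ML^{2k}}.\tag{9}$$

**Arbitrary algorithms.** We use the standard random-rotation argument. Draw $U$ from Haar measure, and fix the internal randomness of the algorithm. Given the answers so far, $U$ is uniform among the orthogonal maps with the observed restriction to the span of the queried features. This follows by induction: the next query is determined by the earlier answers, and its answer reveals only the image of one more vector.

Let $W$ be the final span, and let $R$ be the reflection that fixes $W$ and negates $W^\perp$. Given all answers, $U$ and $UR$ have the same law, and $\hat g$ is fixed. By the parallelogram law,

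$$\tfrac12\|\hat g-\gamma U\bar\psi\|^2+\tfrac12\|\hat g-\gamma UR\bar\psi\|^2\ge\tfrac{\gamma^2}{4}\|\bar\psi-R\bar\psi\|^2=\gamma^2\operatorname{dist}(\bar\psi,W)^2 .$$

By (9), the mean squared error averaged over $U$ and the internal randomness is at least $c\gamma^2/(ML^{2k})$. Some $U$ therefore has at least this error. □

### A.6 Proof of Theorem 5.2

*Proof.* Put $k=\lceil\beta\rceil$. If $\beta$ is not an integer, then $M=o(L^k)$, and the lower bound was proved in Appendix A.5.

For the upper bound we use Richardson extrapolation from schedules that stay away from $0$ and $1$, and then remove its bias. Choose $\xi>0$ with $5k\xi<\min\{\delta,\beta-k+1\}$, and an integer $r$ with $2r\xi\ge3k$. Put $\eta=L^{-\xi}$. For large $L$ we have $r\eta\le1$ and $\eta L\ge1$.

For $0\le j\le r$, let $\mu_j$ be the mean of $g$ under the survival probabilities

$$p_\ell^{(j)}=(1-j\eta)p_\ell+j\eta/2 .$$

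Then $\mu=\mu_0$, and

$$\mu=\sum_{j=1}^r(-1)^{j+1}\binom rj\mu_j+\rho,\qquad\rho=\sum_{j=0}^r(-1)^j\binom rj\mu_j .\tag{10}$$

**The main terms.** For $j\ge1$, we have $p^{(j)}\in[\eta/2,1-\eta/2]^L$. Estimate each $\mu_j$ independently by Theorem 4.3, with $\varepsilon=L^{-2k}$ and budget $\lfloor M/(2r)\rfloor$. Here $K^{4k}=O(L^{5k\xi})$, so the budget condition holds for large $L$. The constant in (8) does not depend on the survival probabilities. Each estimate therefore has variance $O(L^{5k\xi-\beta-2k})$.

**The correction.** Draw $Z\sim P$ and an independent uniform mask $Z'$. Independently give each layer a label in $\{1,\dots,r\}$, each label with probability $\eta$, or no label. For $A\subseteq[r]$, let $Z^A$ agree with $Z'$ on the layers whose label is in $A$, and with $Z$ elsewhere. Then $Z^A$ has independent coordinates with survival probabilities $p^{(|A|)}$. Hence

$$\hat\rho=\sum_{A\subseteq[r]}(-1)^{|A|}g(Z^A)$$

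is unbiased for $\rho$ and uses $2^r\le M/2$ masks.

Let $m_i$ be the number of layers with label $i$. Up to sign, $\hat\rho$ is an $r$-fold mixed difference of $g$ inside $[0,1]^L$. Its directions have disjoint supports of sizes at most $m_i$, and entries in $\{0,\pm1\}$. Lemma A.2 gives $\|\hat\rho\|\le C_rL^{-r}\prod_im_i$.

Each $m_i$ is binomial with mean $\eta L\ge1$, so $\mathbb Em_i^{2r}=O((\eta L)^{2r})$. By Hölder's inequality,

$$\mathbb E\|\hat\rho\|^2=O(\eta^{2r})=O(L^{-3k})=O(L^{-\beta-2k}).$$

Substituting these independent estimates in (10) gives a design with budget $M$ and variance $O(L^{5k\xi-\beta-2k})$. Since $5k\xi<\delta$, the theorem follows for large $L$. □

### A.7 Proof of Proposition 6.1

*Proof.* Use the network of Appendix A.5 with $\phi$ replaced by $v$ and with $U$ the identity. Its gradient

$$g(z)=\gamma L^{-k}\Big(\prod_{\ell\in A}(z_\ell-p_\ell)\Big)_{|A|=k}$$

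has only modes of order $k$, and its variance has order $L^{-k}$.

For part 1, take $k=1$, and let all $p_\ell$ equal an odd multiple of $1/(2M)$ in $[1/4,3/4]$. Every empirical survival frequency differs from $p_\ell$ by at least $1/(2M)$. Therefore $\|\hat g-\mu\|^2\ge\gamma^2/(4LM^2)$.

For part 2, equal weights give $\nu(\{z\})^2\ge\nu(\{z\})/M$. Parseval's identity and $\mathbb E\nu=P$ imply

$$\sum_S\mathbb E\,\nu[S]^2=\sum_z\frac{\mathbb E\,\nu(\{z\})^2}{P(\{z\})}\ge\frac{2^L}{M}.$$

Since $\nu[\varnothing]=1$, it follows that

$$\sum_{S\ne\varnothing}\Big(\frac1M-\mathbb E\,\nu[S]^2\Big)\le1 .$$

Dominance makes every summand nonnegative. Keeping only the sets of size $k$ gives

$$\sum_{|A|=k}\mathbb E\,\nu[A]^2\ge\frac1M\binom Lk-1\ge\frac1{2M}\binom Lk .$$

Hence $\mathrm{Var}(\hat g)\ge\gamma^2(p_0/2)^kL^{-2k}\binom Lk/(2M)\ge c/(ML^k)$. □
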